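# The Parsing Capacity of a Visual Grammar, and a Network that Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how crowded a scene generated by a probabilistic visual grammar can be and still be parsed. The grammar is a version of Mjolsness's multiple-object "Frameville" grammar: translated transparent objects expand into parts and then into jittered dots, clutter is added, and all labels are erased. Objects have $N$ widely spaced parts. The scene is much wider than an object and has size polynomial in $N$. The library is any set of $M=e^{(r+o(1))N}$ dissimilar models with a common horizontal profile.

As $N\to\infty$ there is a sharp threshold $c$, independent of the library. For $0<r<c$, a network using $MN^{O(1)}$ operations finds every object with probability tending to one. For $r>c$, no procedure finds more than a vanishing fraction of them. Scoring each model separately by a sum of bounded local terms, with a margin proportional to $N$, has a strictly smaller threshold $c_0$, above which exponentially many false detections are expected. For single-dot parts with jitter $\sigma$ and no deletion or clutter, the capacity per unit area tends to $\pi/(48\sigma^2)$ nats at high density, and $c/c_0$ tends to $\pi^2/6$.

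## 1 INTRODUCTION

We show that crowded scenes from a large class of visual grammars can be parsed in polynomial time, right up to the point at which Bayesian inference itself fails.

Mjolsness (1990) proposed deriving vision networks from grammars whose last rule erases the labels of the image features. His most general grammar has many objects, each built from clusters of dots. He transformed its single large correspondence problem into many small interacting ones, and suggested that correlation might then be applied to the pieces. He left open whether this transformation helps the optimization. Behind that question lie three others. When does the image determine the objects? Can a tractable network then find them? How much is lost by matching each model separately?

We answer these questions for large, sparse, dissimilar objects, under the assumptions of Section 2. Let $\rho$ be the number of parts per unit area. Let $J(a)$ be the evidence that the image offers for one further part, when parts of density $a$ are already known. The two thresholds are

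$$c=\frac1\rho\int_0^\rho J(a)\,da,\qquad c_0=J(0).\tag{1}$$

The network that attains $c$ works in three stages: (1) locate each model by correlation; (2) visit the models from left to right; (3) test each one by adding up local evidence, given the objects already accepted. At the left edge of a candidate nearly all surrounding parts are known, and at its right edge nearly none are. The candidate therefore collects exactly the average in (1).

This mechanism comes from communication theory, where staggered transmissions help successive cancellation to approach multiple-access capacity (Hou et al., 2006; Truhachev and Schlegel, 2012). It is a form of spatial coupling (Kudekar et al., 2011), which also yields optimal group testing designs (Coja-Oghlan et al., 2020). Vision differs in three ways. The library is given rather than designed. The locations are unknown real numbers. And a recognized object cannot be subtracted from the image, because we still do not know which dots are its own.

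Earlier limits in vision concern false matches of one model (Grimson and Huttenlocher, 1991), tracking one curve (Yuille and Coughlan, 2000), or recognizing one pattern among many (Westover and O'Sullivan, 2008). Belief propagation on scene grammars (Chua and Felzenszwalb, 2016) and competition between templates (Spratling, 2019) perform well in experiments. We know of no earlier sharp parsing threshold for a multiple-object grammar.

Section 2 gives the grammar and defines $J$. Section 3 constructs the network and proves that it succeeds below $c$. Section 4 proves failure above $c$ and analyses separate scoring. Section 5 evaluates the thresholds for single-dot parts, and Section 6 discusses the scope of the results.

## 2 A MULTIPLE-OBJECT GRAMMAR

### 2.1 The Grammar

There are finitely many part types $\tau$, with frequencies $\nu_\tau>0$. Model $\alpha\in\{1,\dots,M\}$ is a list $U_\alpha$ of $N$ parts, exactly $\nu_\tau N$ of them of type $\tau$. Part $m$ has type $\tau_m$ and position $u_m\in[0,W]^2$; we suppress the index $\alpha$ on these.

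| Rule | Production | Distribution |
|---|---|---|
| $\Gamma^0$: place objects | root $\to\{\text{instance}(\alpha,x)\}$ | Poisson, $\rho/N$ objects per unit area of $[0,L]^2$, each $\alpha$ uniform |
| $\Gamma^1$: expand | instance$(\alpha,x)\to\{\text{part}(\tau_m,x+u_m)\}$ | deterministic |
| $\Gamma^2$: make dots | part$(\tau,z)\to$ dots at $z+\xi$ | $\xi\sim Q_\tau$, independently |
| $\Gamma^3$: add clutter, scramble | all dots $\to$ unlabelled set $Y$ | Poisson clutter of intensity $\lambda$ on $[-W,L+2W]^2$ |

Here $\xi$ is a random finite set of dots. Its law $Q_\tau$ is any finite mixture of nondegenerate Gaussians on spaces $(\mathbb R^2)^k$, $k\ge0$, with the order of the dots forgotten. At least one type must produce a dot with positive probability. This covers the cluster jitter, dot jitter and deletion rules of (Mjolsness, 1990, Section 4.4), and further levels of such rules to any fixed depth. We have replaced his Gaussian prior on locations with a uniform one, and made the number of objects Poisson.

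**Throughout, $Q_\tau$, $\nu$, $\rho>0$ and $\lambda\ge0$ are fixed while $N\to\infty$, and**

$$\frac{\log M}{N}\to r\in(0,\infty),\qquad W/L\to0,\qquad L\le N^{O(1)}.\tag{2}$$

The number $K$ of objects has mean $\bar K=\rho L^2/N$. "With high probability" means with probability $1-o(1)$. By (2), the objects have distinct models with high probability. The first coordinate of a point is its *abscissa*.

We often use Mecke's formula: a Poisson process $\Pi$ of intensity $\mu$ satisfies $E\sum_{p\in\Pi}f(p,\Pi\setminus p)=\int Ef(p,\Pi)\,\mu(dp)$ for $f\ge0$ (Last and Penrose, 2018).

### 2.2 The Library

Put $\ell=\log N$. Let $k_{\alpha\beta}(h)$ be the number of parts of $U_\alpha$ within distance $\ell$ of some part of $U_\beta+h$. **We assume the following for every $\alpha$,** for some $\delta=\delta_N\to0$ and some fixed continuous distribution function $G$ on $[0,1]$.

- **(A1) Spacing.** Distinct parts of $U_\alpha$ are more than $2\ell$ apart, and $k_{\alpha\alpha}(h)\le\delta N$ whenever $|h|>\ell$.
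- **(A2) Common profile.** For all $\tau$ and $t$, the fraction of parts having type $\tau$ and abscissa at most $tW$ is within $\delta$ of $\nu_\tau G(t)$.
- **(A3) Dissimilarity.** For every $k\ge2$,
$$\frac1M\sum_{\beta\ne\alpha}\text{area}\{h:k_{\alpha\beta}(h)=k\}\le N^2\delta^k.$$

These conditions are deterministic, and our theorems hold for every library that meets them. Such libraries are plentiful.

**Lemma 1.** Let $W\ge N^{1+\gamma}$ with $0<\gamma\le1$, and draw all part positions independently and uniformly. With high probability (A1)–(A3) hold after a vanishing fraction of the models is discarded.

*Proof:* Take $\delta=N^{-\gamma/4}$ and $G(t)=t$. It suffices to show that a given model is discarded with probability $o(1)$.

Condition (A2) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Two parts are too close with probability $O(N^2\ell^2/W^2)$. If $k_{\alpha\alpha}(h)=k$ with $|h|>\ell$, then $k$ ordered pairs of distinct parts have differences within $2\ell$ of one another. The expected number of such near-coincidences between two ordered pairs is $O(N^4\ell^2/W^2)=o(\delta^2N^2)$. This gives (A1).

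Given (A1) for $\alpha$, the event $k_{\alpha\beta}(h)\ge k$ has probability at most $(\pi\ell^2N^2/W^2)^k$, and $h$ ranges over an area at most $9W^2$. So for large $N$ the left side of (A3) has mean at most $N^2N^{-\gamma(k-1)}\le N^2\delta^{2k}$. It exceeds $\frac12N^2\delta^k$ for some $k\ge2$ with probability $O(\delta^2)$. The factor $\frac12$ absorbs the reduction in $M$. QED.

### 2.3 The Evidence for One Part

The thresholds are defined in a stationary picture that has parts but no objects. Let $\Phi$ be a Poisson process of parts on the whole plane, with intensity $\rho\nu_\tau$ for type $\tau$. Let $Z$ consist of their dots together with clutter of intensity $\lambda$. Declare each part *known* independently with probability $a/\rho$, and call the known parts $\Phi_a$. The position and type of a known part are revealed, but not which dots it made.

Let $P_a$ be the law of $(\Phi_a,Z)$. Let $P_a^\tau$ be the law of $(\Phi_a,Z\cup\xi)$, where $\xi\sim Q_\tau$ comes from an extra part at the origin. Write $E_a$ and $E_a^\tau$ for their expectations. With $D$ denoting relative entropy, define

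$$J(a)=\sum_\tau\nu_\tau D(P_a^\tau\,\|\,P_a),$$

and define $c$ and $c_0$ by (1).

**Lemma 2.** $J$ is nondecreasing, and $0<c_0<c<\infty$.

*Proof:* Forgetting known parts at random cannot increase a divergence, so each $D(P_a^\tau\|P_a)$ is nondecreasing. Adding $\xi$ changes the mean dot count for some $\tau$, so $c_0>0$.

The nonempty dot sets of the unknown parts form a Poisson process of intensity $(\rho-a)\mu$, where $\mu=\sum_\tau\nu_\tau\int Q_\tau(\cdot-z)\,dz$. Shift all $k$ arguments of a Gaussian density by $z$. The result, as a function of $z$, is a multiple of a planar Gaussian density whose covariance does not depend on the arguments. Hence $w_\tau=dQ_\tau/d\mu$ is at most a constant $w$ on nonempty sets.

By Mecke's formula, adding $\xi$ to this Poisson process gives the likelihood ratio

$$Q_\tau(\emptyset)+\frac1{\rho-a}\sum_\zeta w_\tau(\zeta),\tag{3}$$

where $\zeta$ runs over the dot sets. Its variance is at most $w/(\rho-a)$. By data processing the same bound holds for $dP_a^\tau/dP_a$. Thus $J(a)\le\log(1+w/(\rho-a))$, and $c<\infty$.

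Suppose $J(a)=J(0)$ for some $0<a<\rho$. Then for each $\tau$ the ratio $dP_a^\tau/dP_a$ is a function $\Lambda(Z)$ of the dots alone. The known parts have the same law under both measures. Counting those of type $\tau$ in a bounded set $A$, and using Mecke's formula, gives

$$|A|=\int_AE\,\Lambda\big(Z\cup(z+\xi)\big)\,dz=\int_AE[\Lambda(Z)\Lambda(Z-z)]\,dz.$$

Translations act continuously on $L^2$, so $E\Lambda^2=1$ and $\Lambda=1$. This contradicts $c_0>0$. Therefore $J(a)>J(0)$ for $0<a<\rho$, and $c>c_0$. QED.

## 3 THE SWEEP NETWORK

### 3.1 The Network

A *table* is a function of the numbers of dots, and of known parts of each type, in the cells of a finite grid around the origin. The counts are capped at a constant, so a table has finitely many entries.

As the grids grow and are refined, these counts generate all events. The variational formula for relative entropy and its continuity along filtrations (Polyanskiy and Wu, 2025, Chapter 4) give

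$$D(P_a^\tau\|P_a)=\sup_F\big(E_a^\tau F-\log E_ae^F\big),\tag{4}$$

where $F$ may range over bounded functions or over the countably many tables with rational entries. For a fixed table the bracket is continuous in $a$.

Fix $\varepsilon>0$. By monotone convergence and uniform continuity, there are tables $F_{a,\tau}$, forming a step function of $a$, such that

$$\mu_1=\frac1\rho\int_0^\rho\sum_\tau\nu_\tau E_a^\tau F_{a,\tau}\,da,\qquad
\mu_0=\frac1\rho\int_0^\rho\sum_\tau\nu_\tau\log E_ae^{F_{a,\tau}}\,da$$

satisfy $\mu_1-\mu_0>c-\varepsilon$. The tables do not depend on $N$. Each stores an approximate answer to a small correspondence problem, solved in advance. Part $m$ of a model uses

$$a_m=\rho\big(1-G(u_{m,1}/W)\big),\qquad F_m=F_{a_m,\tau_m},$$

where $u_{m,1}$ is its abscissa. Since $G$ is continuous, (A2) makes the $a_m$ asymptotically uniform on $[0,\rho]$ within each type. So, uniformly in $\alpha$,

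$$\sum_mE_{a_m}^{\tau_m}F_m=(\mu_1+o(1))N,\qquad\sum_m\log E_{a_m}e^{F_m}=(\mu_0+o(1))N.\tag{5}$$

Let $g_\tau$ be the mean dot density of $Q_\tau$, and let $B$ be a large constant. The network proceeds as follows.

**Pad.** Simulate extra objects from the grammar, with locations in $[-2W,L+2W]^2\setminus[0,L]^2$, and add their dots to $Y$. Their models are not tested below.

**Locate.** For each model, let $\hat x_\alpha$ maximize the clipped correlation

$$C_\alpha(x)=\sum_m\min\Big\{B,\sum_{y\in Y:\,|y-x-u_m|\le B}g_{\tau_m}(y-x-u_m)\Big\}$$

over a grid of small constant mesh in $[0,L]^2$. Apart from clipping, this is the network without match variables of (Mjolsness, 1990, Section 2.5).

**Sweep.** Visit the models in order of the abscissa of $\hat x_\alpha$. The parts known to $\alpha$ come from the padding objects and accepted models of strictly smaller abscissa, the latter placed at their estimated locations. Evaluate $F_m$ on these parts and the dots, with origin $\hat x_\alpha+u_m$. Accept $\alpha$ if the sum over $m$ is at least $(\mu_1-\varepsilon)N$.

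The expected number of arithmetic operations is $MN^{O(1)}$.

### 3.2 Decoupling the Windows

Fix $\alpha$ and $x\in[0,L]^2$. *Window* $m$ is the disc of radius $B$ about $z_m=x+u_m$. Call a part *early* if its object has abscissa less than $x_1-1$, and *borderline* if that abscissa is within $1$ of $x_1$. The *view* $V_m$ records the dots, early parts and borderline parts in window $m$, relative to $z_m$.

Because we test exponentially many models, the views must behave independently even at exponentially small probabilities.

**Lemma 3.** Remove all instances of $\alpha$ from the padded scene. Its views can be coupled with independent views $V_m^*$, where $V_m^*$ has law $P_{a_m}$ on the disc and no borderline parts, so that $X=\#\{m:V_m\ne V_m^*\}$ satisfies

$$\Pr(X>\varepsilon'N)\le e^{-CN}$$

for all fixed $\varepsilon',C>0$ and large $N$, uniformly in $\alpha$ and $x$.

*Proof:* We bound $X$ by a constant times $X_1+X_2+X_3$, where $\log Ee^{\theta X_i}=o(N)$ for every fixed $\theta>0$. Markov's inequality then gives the claim.

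Say that an object *touches* window $m$ if it has a part within $\ell$ of $z_m$. An object $(\beta,x')$ touches exactly $k_{\alpha\beta}(x'-x)$ windows. Let $X_1$ be the total number of touches made by objects that touch two or more. By (A3) and the Poisson exponential formula,

$$\log Ee^{\theta X_1}\le\frac\rho N\sum_{k\ge2}(e^{\theta k}-1)N^2\delta^k=o(N).$$

Call a part *stray* if it puts a dot in a window whose centre is more than $\ell$ away, and let $X_2$ count stray parts. Gaussian tails bound the probability that a part at $z$ is stray by a function $p(z)$ whose supremum and integral are both $e^{-\Omega(\ell^2)}$. These probabilities sum to less than $1$ over any object. Hence $\log Ee^{\theta X_2}=O(\int p)=o(1)$.

Form $V_m'$ from the clutter in window $m$ and the objects that touch only that window, keeping only their touching parts and the dots of those parts. The $V_m'$ use disjoint portions of a Poisson process, so they are independent. Also $V_m'\ne V_m$ in only $O(X_1+X_2)$ windows.

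Now consider one window, and restore the instances of $\alpha$, which occur with probability $o(1)$. By (A1) an object has at most one part within $\ell$ of $z_m$. The parts there therefore form a Poisson process, and padding makes its intensity exactly $\rho\nu$.

A part at $z$ with model position $u$ is early when $u_1>z_1-x_1+1$. Condition (A1) forces $\ell/W\to0$. So by (A2), early parts of type $\tau$ have intensity $(a_m+o(1))\nu_\tau$ in the window, and borderline parts have intensity $o(1)$. Dots from beyond distance $\ell$ are negligible both here and in the stationary picture. Thus the laws of $V_m$ and $V_m^*$ are within $o(1)$ in total variation.

It follows that the total variation distances between $V_m'$ and $V_m^*$ sum to $o(N)$. Couple these pairs optimally and independently, and let $X_3$ count disagreements. It is a sum of independent indicators with mean $o(N)$, as required. QED.

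### 3.3 Performance

In the *ideal run*, each model is tested as though exactly the real objects to its left had been accepted, at their estimated locations. The next lemma holds for every $r$.

**Lemma 4.** For every sufficiently small $\eta>0$, the mesh and $B$ can be chosen so that, with high probability:

(a) every real object $(\alpha,x^*)$ has $|\hat x_\alpha-x^*|\le\eta$;

(b) every real object passes its test in the ideal run;

(c) at most $Me^{-(c-4\varepsilon)N}$ absent models pass in the ideal run.

*Proof:* With high probability the real and padding objects have distinct models, and no dot lies more than $\ell/2$ from its part. We work on this event. By Mecke's formula, a real object may be treated as an independent addition to the scene of Lemma 3. There are polynomially many objects and grid points, so exponentially small failure probabilities suffice for (a) and (b).

*Step 1: location.* Put $A(h)=\sum_\tau\nu_\tau\int g_\tau(y)g_\tau(y-h)\,dy$. Then

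$$A(0)-A(h)=\tfrac12\sum_\tau\nu_\tau\|g_\tau-g_\tau(\cdot-h)\|_2^2.$$

This is continuous, positive for $h\ne0$, and tends to $A(0)>0$ at infinity. So its infimum $\kappa$ over $|h|\ge\eta$ is positive. Choose the mesh so that some grid point has $A(x-x^*)\ge A(0)-\kappa/2$.

Let $h=x-x^*$. If $|h|\le\ell$, then by (A1) the object's own dots in window $m$ come only from its part $m$. If $|h|>\ell$, its dots enter at most $\delta N$ windows.

In the stationary picture without clipping, the mean correlation per part is $A_*+A(h)$ in the first case and $A_*$ in the second, where $A_*$ is the constant contributed by the background. For large $B$, the cutoff and clipping change these means by at most $\kappa/8$, uniformly in $h$. By Lemma 3 and Hoeffding's inequality, $C_\alpha(x)/N$ is within $\kappa/16$ of its clipped stationary mean, except with exponentially small probability. No point with $|h|\ge\eta$ can then be the maximizer. This proves (a).

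*Step 2: insensitivity.* Let $F_m^-$ and $F_m^+$ be the least and greatest values of $F_m$ obtained by moving each point of its argument at most $\eta$. They differ from $F_m$ only if some point is within $\eta$ of a grid line of the table. This has probability $O(\eta)$ under $P_a$ and $P_a^\tau$, uniformly in $a$. So for small $\eta\le1$,

$$E_{a_m}^{\tau_m}F_m^-\ge E_{a_m}^{\tau_m}F_m-\varepsilon/2,\qquad
\log E_{a_m}e^{F_m^+}\le\log E_{a_m}e^{F_m}+\varepsilon/2.\tag{6}$$

Take $B$ so that each window contains its table's grid with a margin of $2$. Given (a), the parts known in the ideal run are the early parts, each moved at most $\eta$, and possibly some borderline parts. Location errors cannot accumulate, since Step 1 makes no use of the sweep.

*Step 3: present models.* Let $\xi_m$ be the independent dot sets of a real object. At any grid point within $\eta$ of $x^*$, its ideal score is at least

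$$\sum_mF_m^-(V_m^*\cup\xi_m)-O(X).$$

The summands are independent and bounded. By (5) and (6) their total mean is at least $(\mu_1-\varepsilon/2-o(1))N$. Hoeffding's inequality and Lemma 3 give (b).

*Step 4: absent models.* Given (a), the ideal score of an absent model at a fixed grid point is at most $\sum_mF_m^+(V_m^*)+O(X)$. By Markov's inequality, (5) and (6), this reaches $(\mu_1-\varepsilon)N$ with probability at most

$$\Pr(X>\varepsilon'N)+\exp\Big(-\big(\mu_1-\mu_0-\tfrac32\varepsilon-O(\varepsilon')-o(1)\big)N\Big)\le e^{-(c-3\varepsilon)N}$$

when $\varepsilon'$ is small. Sum over models and grid points, and apply Markov's inequality to the number that pass. This proves (c). QED.

**Theorem 1.** Assume (2) and (A1)–(A3), and let $r<c$. For every $\eta>0$ the constants of the network can be chosen so that, with high probability, it reports exactly the objects of the scene, each with its correct model and with its location correct to within $\eta$.

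*Proof:* Choose $\varepsilon$ with $r<c-4\varepsilon$. The bound in Lemma 4(c) is then less than one, so the ideal run makes no error. By induction on abscissa, the actual run coincides with the ideal run. QED.

## 4 LIMITS TO INFERENCE

### 4.1 Scenes above Capacity

**Lemma 5.** The mutual information between the objects and the image is at most $(\rho c+o(1))L^2$.

*Proof:* Let $\Delta$ be a square of fixed side $R\ge1$.

*Step 1: the stationary picture.* We use the intensity method for Poisson channels (Kabanov, 1978). Give each part of $\Phi$ an independent uniform time in $[0,\rho]$, and let $\Phi_a$ be the parts with time at most $a$. The parts in $\Delta$ form a marked point process in time, of intensity $1$ relative to $da\,dz\,d\nu$.

Enlarge its filtration by $Z$. By Mecke's formula the intensity becomes $\Lambda(a,z,\tau)$, the density of the law of $(\Phi_a\cap\Delta,\,Z\cup(z+\xi))$ relative to that of $(\Phi_a\cap\Delta,Z)$, where $\xi\sim Q_\tau$.

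A finite marked point process of intensity $\Lambda$ has density $\big(\prod\Lambda\big)\exp\big(-\int(\Lambda-1)\big)$ relative to the Poisson law, the product being over its points (Jacod, 1975). Taking the expected logarithm gives

$$I(\Phi\cap\Delta;Z)\le\int E[\Lambda\log\Lambda-\Lambda+1]\,da\,dz\,d\nu\le R^2\rho c.$$

The last inequality holds because each integrand is a divergence, at most $D(P_a^\tau\|P_a)$ by translation and data processing.

*Step 2: an isolated square.* Let $Z^\Delta\subset Z$ consist of the dots made by parts in $\Delta$, wherever they land, and the clutter in $\Delta$. Let $d$ be the intensity of $Z$, and $d\,p(y)$ that of $Z^\Delta$.

Given $Z$, encode the subset $Z^\Delta$ as though each dot $y$ belonged to it independently with probability $p(y)$. The expected code length gives

$$H(Z^\Delta\mid Z)\le d\int\big[-p\log p-(1-p)\log(1-p)\big]\,dy=O(R),$$

since $\min(p,1-p)$ has Gaussian decay in the distance from $\partial\Delta$. Therefore

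$$I(\Phi\cap\Delta;Z^\Delta)\le R^2\rho c+O(R).\tag{7}$$

*Step 3: the scene.* Let $\Psi$ be the parts of the unpadded scene. Tile the plane by squares $\Delta$, and define $Y^\Delta$ as in Step 2. Given $\Psi$, the $Y^\Delta$ are independent, and each depends only on $\Psi\cap\Delta$. Hence the information to be bounded is at most $\sum_\Delta I(\Psi\cap\Delta;Y^\Delta)$.

For large $N$, (A1) allows each object at most one part in $\Delta$. So $\Psi\cap\Delta$ is Poisson, with intensity at most $\rho\nu$, and exactly $\rho\nu$ when $\Delta\subset[W,L]^2$. These inner squares obey (7).

Only $o(L^2)$ other squares can contain parts, and each contributes a bounded amount. To see this, reveal the number of parts in the square, their types, and the dot set of each. The number and types have bounded entropy. Each position then contributes $O(R^2)$, because shifting a fixed Gaussian mixture by $O(R)$ gives divergence $O(R^2)$.

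The total is at most $(\rho c+O(1/R)+o(1))L^2$. Let $N\to\infty$ and then $R\to\infty$. QED.

Fano's inequality now shows that some objects are missed when $r>c$. In fact almost all are missed, an all-or-nothing transition in the sense of (Reeves et al., 2019). The proof applies random binning (Cover, 1975) to the network itself.

**Theorem 2.** Assume (2) and (A1)–(A3), and let $r>c$. Let any procedure, knowing the library and $Y$, output a list of at most $e^{o(N)}$ models. The expected number of objects whose model is on the list is $o(\bar K)$.

*Proof:* Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$ be the models present, in order of abscissa. Since $H(\boldsymbol\alpha)\ge\bar K\log M$, Lemma 5 gives

$$H(\boldsymbol\alpha\mid Y)\ge(r-c-o(1))\bar KN.\tag{8}$$

Let $\chi$ be an independent, uniformly random colouring of the library with $M_1=\lceil e^{(r-c+5\varepsilon)N}\rceil$ colours. Put $\boldsymbol\beta=(\chi(\alpha_j))_{j\le K}$. Given $Y$, $\chi$ and $\boldsymbol\beta$, run the sweep on only those models whose colour occurs in $\boldsymbol\beta$.

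By Lemma 4(c), with high probability no absent model that passes in the ideal run has such a colour. The restricted sweep then finds exactly the models present. Their colours are distinct with high probability, so $\boldsymbol\alpha$ is recovered. Consequently

$$H(\boldsymbol\alpha\mid Y,\chi,\boldsymbol\beta)\le\log2+E[K\mathbf 1_{\rm error}]\log M=o(\bar KN).\tag{9}$$

Suppose the list contains $f\bar K$ of the $\alpha_j$ on average. Describe $\boldsymbol\beta$ by giving $K$ and then, for each object, one bit followed by either its place on the list or its colour. This shows that

$$H(\boldsymbol\beta\mid Y,\chi)\le(1-f)\bar K\log M_1+o(\bar KN).\tag{10}$$

The left side of (8) is at most the sum of the left sides of (9) and (10). Hence $f\le5\varepsilon/(r-c+5\varepsilon)+o(1)$, and $\varepsilon$ is arbitrary. QED.

### 4.2 Networks without Feedback

A *template score* is a sum $T_\alpha(x)=\sum_mH_{\alpha,m}$, where $H_{\alpha,m}$ is any function of the dots in window $m$, taken relative to its centre. The window radius and $\sup|H_{\alpha,m}|$ must be bounded independently of $N$. Clipped correlation is an example. Put $t_\alpha=\sum_mE_0^{\tau_m}H_{\alpha,m}$.

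**Theorem 3.** Assume (2) and (A1)–(A3).

(a) If $r<c_0$, the conclusion of Theorem 1 holds with tables that ignore the known parts.

(b) Take any template score, any $x\in[2W,L-2W]^2$ and any $\varepsilon>0$. An instance of $\alpha$ added at $x$ scores $t_\alpha+o(N)$ with high probability. Yet the expected number of absent models with $T_\alpha(x)\ge t_\alpha-\varepsilon N$ is at least $e^{(r-c_0-o(1))N}$.

*Proof:* For (a), use in every window a table chosen for $a=0$. Section 3 then applies with $c_0$ in place of $c$.

For (b), no padding object could touch a window at such an $x$, so Lemma 3 holds for the unpadded scene. The first assertion follows as in Lemma 4.

Consider independent windows with laws $P_0^{\tau_m}$. With high probability their score is at least $t_\alpha-\varepsilon N/2$. By the law of large numbers, their log likelihood ratio against independent $P_0$ windows is also, with high probability, at most $(c_0+o(1))N$. Changing measure, independent $P_0$ windows reach that score with probability at least $e^{-(c_0+o(1))N}$.

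Lemma 3, with $C>c_0$, transfers this bound to the scene without $\alpha$, at a further cost of $\varepsilon N/2$ in score. The absence of $\alpha$ is independent of that scene and has probability $1-o(1)$. Sum over $\alpha$. QED.

## 5 EXAMPLE: SINGLE-DOT PARTS

Suppose there is one part type. With probability $p>0$ it makes one dot, with Gaussian jitter of variance $\sigma^2$ per coordinate, and otherwise it makes none. Put

$$d=p\rho+\lambda,\qquad q=p^2\rho/d\le1.$$

In the proofs we scale so that $\sigma=1$. We write $g$ for the jitter density, $s=a/\rho$, and $\Lambda=dP_a^\tau/dP_a$. Let $b=d-ap$, the intensity of the *free* dots, those not made by known parts.

### 5.1 A Linear Approximation

The ratio $\Lambda$ involves a sum over all correspondences. The next lemma shows that at high density it is nearly a linear filter of the dots and known parts. Define

$$v=\int\frac{p^2\hat g^2}{d-ap^2\hat g^2}\,\frac{dk}{(2\pi)^2}=\frac{-\log(1-sq)}{4\pi s\rho},\qquad\hat g(k)=e^{-|k|^2/2},\tag{11}$$

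with the limiting value $q/(4\pi\rho)$ at $s=0$.

**Lemma 6.** For $0\le a<\rho$ we have $v\le\operatorname{Var}\Lambda\le v+v/(\pi b)$. Moreover $E(\Lambda-1-F_0)^2\le v/(\pi b)$, where $F_0$ is the centred version of

$$\sum_{y\in Z}h_0(y)-p\sum_{z\in\Phi_a}(g*h_0)(z),\qquad\hat h_0=\frac{p\hat g}{d-ap^2\hat g^2}.$$

*Proof:* The picture is generated by two independent Poisson processes. One consists of the free dots. The other consists of pairs $(z,y)$, a known part and its dot, with intensity $a\,dz\,Q_z(dy)$. Here $Q_z$ has density $pg(y-z)$ and an atom of mass $1-p$ at $y=\emptyset$.

Let $F(\Phi_a,Z)$ be bounded, and let $\nabla_i$ denote the change on adding a point $i$ to these processes. The Fock space formula (Last and Penrose, 2011) states that

$$\operatorname{Var}F=\sum_{n\ge1}\frac1{n!}\int\big(E\nabla_{i_1}\cdots\nabla_{i_n}F\big)^2,$$

each variable being integrated against the intensity. Put

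$$h(y)=E\nabla_yF,\qquad h(y)+e(z,y)=E\nabla_{(z,y)}F,\qquad f(z,y;y')=E\nabla_{(z,y)}\nabla_{y'}F,$$

with $h(\emptyset)=0$ and $f(z,y;\emptyset)=0$. Write $\operatorname{Var}_z$ for variance over $y\sim Q_z$. Keep the first-order terms and the mixed second-order term:

$$\operatorname{Var}F\ge b\|h\|_2^2+a\int\operatorname{Var}_z(h+e)\,dz+ab\iiint f^2\,Q_z(dy)\,dy'\,dz.\tag{12}$$

Now we use the erasure of labels. Adding the pair $(z,y)$ and the free dot $y'$ gives the same picture as adding $(z,y')$ and $y$. Therefore

$$e(z,y)-e(z,y')=f(z,y';y)-f(z,y;y').$$

Square this and average over independent $y,y'\sim Q_z$. Since $g\le1/(2\pi)$,

$$\operatorname{Var}_ze\le2\iint f^2\,Q_z(dy)\,Q_z(dy')\le\frac1\pi\iint f^2\,Q_z(dy)\,dy'.$$

Put $\theta=\pi b/(1+\pi b)$. Minimizing over $e$ gives $\operatorname{Var}_z(h+e)+\pi b\operatorname{Var}_ze\ge\theta\operatorname{Var}_zh$. Also $\int\operatorname{Var}_zh\,dz=p\|h\|_2^2-p^2\|g*h\|_2^2$. So (12) implies

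$$\operatorname{Var}F\ge\theta\int|\hat h|^2\,(d-ap^2\hat g^2)\,\frac{dk}{(2\pi)^2}.$$

Since $E[(\Lambda-1)F]=p\int gh$, the Cauchy–Schwarz inequality gives $\big(E[(\Lambda-1)F]\big)^2\le(v/\theta)\operatorname{Var}F$. Taking the supremum over $F$ proves the upper bound.

Finally, the Poisson variance formula gives $EF_0^2=v$, and $E[(\Lambda-1)F_0]=p\int gh_0=v$. Thus $E(\Lambda-1-F_0)^2=\operatorname{Var}\Lambda-v$, which gives the remaining claims. QED.

### 5.2 Dense and Sparse Pictures

**Theorem 4.** Consider single-dot parts.

(a) If $p$ and $\lambda/\rho$ are fixed and $\rho\sigma^2\to\infty$, then

$$\rho\sigma^2c\to\frac1{8\pi}\sum_{n\ge1}\frac{q^n}{n^2},\qquad\rho\sigma^2c_0\to\frac q{8\pi}.$$

In particular, for $p=1$ and $\lambda=0$ we have $\rho\sigma^2c\to\pi/48$ and $c/c_0\to\pi^2/6$.

(b) If $p=1$, $\lambda=0$ and $\rho\sigma^2\to0$, then

$$c=\log\frac1{2\pi\rho\sigma^2}+o(1),\qquad c_0=\log\frac1{2\pi e\rho\sigma^2}+o(1).$$

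*Notes.* (1) These limits are taken after $N\to\infty$. By (b), in sparse pictures the sweep tolerates asymptotically $e$ times the density that separate scoring does. (2) The value of $c$ in (b) agrees with the low-density information rate of a displaced Poisson process (Baccelli and Woo, 2016; Woo, 2026). (3) Spectral formulas related to (a) arise for unlabelled samples from a fixed distribution (Bai and Hsing, 2005; Jiao et al., 2025). Lemma 6 works directly in infinite area, at any density.

*Proof of Theorem 4:*

*Step 1: dense limit at fixed $s<1$.* Here $b\to\infty$, while $\rho v$ is constant and $\rho h_0$ is a fixed Schwartz function. The Poisson cumulant formula gives $EF_0^4=O(\rho^{-2})$. By Lemma 6, the variable $S=\sqrt\rho\,(\Lambda-1)$ has $ES^2\to\rho v$, and $S^2$ is uniformly integrable.

Let $\psi(t)=(1+t)\log(1+t)-t$, so that $J=E\psi(\Lambda-1)$. We have $0\le\psi(t)\le t^2$, and $\psi(t)\sim t^2/2$ at zero. Hence

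$$\rho J(s\rho)\to\frac{\rho v}2=\frac{-\log(1-sq)}{8\pi s}.$$

The case $s=0$ gives the limit of $c_0$.

*Step 2: integration.* We have $J\le\log(1+\operatorname{Var}\Lambda)$. Where $\rho-a\ge1$, Lemma 6 bounds $\rho J$ by a constant times $-\log(1-s)/s$, which is integrable. Where $t=\rho-a<1$, we have $b\ge pt$, and so

$$J\le\sqrt{\operatorname{Var}\Lambda}=O\Big(\sqrt{\log(\rho/t)/(\rho t)}\Big).$$

The integral of this over $0<t<1$ tends to zero. By dominated convergence, $\rho c\to\int_0^1-\log(1-sq)/(8\pi s)\,ds$. Expanding the logarithm proves (a).

*Step 3: sparse upper bound.* Now $b=\rho(1-s)$. Apply data processing to (3), and then Jensen's inequality to the free dots. This gives

$$J(a)\le E\log\Big(1+\frac{g(\xi)}b\Big)\le-\log(2\pi eb)+E\log\Big(1+\frac\rho{g(\xi)}\Big).$$

The last term is $o(1)$, uniformly in $a$.

*Step 4: sparse lower bound.* Fix $s<1$ and put $R=\log(1/\rho)$. Let $F=\log(g(y)/b)$ if the disc of radius $R$ holds exactly one dot $y$ and the disc of radius $2R$ holds no known part. Otherwise let $F=-R$. Then

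$$E_ae^F\le e^{-R}+\int_{|y|\le R}\frac{g(y)}b\big(b+\rho e^{-R^2/2}\big)\,dy=1+o(1).$$

Under $P_a^\tau$ the first alternative holds with $y=\xi$, except with probability $O(\rho R^2)+e^{-R^2/2}$. Since $|F|=O(R^2)$, we get $E_a^\tau F=-\log(2\pi eb)+o(1)$. By (4) and Step 3,

$$J(s\rho)+\log(2\pi e\rho)\to-\log(1-s).$$

Step 3 bounds the left side above, and $J(s\rho)\ge J(0)$ bounds it below, so we may integrate over $s$. As $\int_0^1-\log(1-s)\,ds=1$, this proves (b). QED.

## 6 DISCUSSION

For the grammars of Section 2, the statistical and computational thresholds for parsing coincide. Correlation and small local correspondence problems are enough to reach the threshold, provided that accepted objects are fed back. This supports the modular decomposition that Mjolsness (1990) advocated. Lemma 2 shows that feedback raises the threshold for every part grammar in our class, and Theorem 4 measures the gain for single dots.

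The results have definite limits. The network recovers objects and their locations, but not the owner of each dot. Its cost is polynomial in the size of the library, which is itself exponential in $N$. We have not bounded the size of the tables as $r$ approaches $c$, nor treated $r=c$. Occlusion, rotation and recursive rules are absent, as are libraries in which many models share large subassemblies. The sweep also differs from descent on the Frameville objective, whose local minima we have not analysed.

The edge of the scene is essential to our construction, since it gives the sweep a place to start. On a torus there is no such place. It remains open whether scenes on a torus can be parsed in polynomial time for $c_0<r<c$.

## References

Baccelli, F. and Woo, J. O. (2016). On the entropy and mutual information of point processes. In *IEEE International Symposium on Information Theory*.

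Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

Chua, J. and Felzenszwalb, P. F. (2016). Scene grammars, factor graphs, and belief propagation. arXiv:1606.01307.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. (2020). Optimal group testing. In *Conference on Learning Theory*.

Cover, T. M. (1975). A proof of the data compression theorem of Slepian and Wolf for ergodic sources. *IEEE Trans. Information Theory*, 21(2):226–228.

Grimson, W. E. L. and Huttenlocher, D. P. (1991). On the verification of hypothesized matches in model-based recognition. *IEEE Trans. PAMI*, 13(12):1201–1213.

Hou, J., Smee, J. E., Pfister, H. D., and Tomasin, S. (2006). Implementing interference cancellation to increase the EV-DO Rev A reverse link capacity. *IEEE Communications Magazine*, 44(2).

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 31:235–253.

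Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kabanov, Yu. M. (1978). The capacity of a channel of the Poisson type. *Theory of Probability and Its Applications*, 23:143–147.

Kudekar, S., Richardson, T., and Urbanke, R. (2011). Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Information Theory*, 57(2):803–834.

Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150:663–690.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Mjolsness, E. (1990). Bayesian inference on visual grammars by neural nets that optimize. Technical Report YALEU-DCS-TR-854, Yale University.

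Polyanskiy, Y. and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*.

Spratling, M. W. (2019). Explaining away results in accurate and tolerant template matching. arXiv:1911.04169.

Truhachev, D. and Schlegel, C. (2012). Coupling data transmission for multiple-access communications. arXiv:1209.5785.

Westover, M. B. and O'Sullivan, J. A. (2008). Achievable rates for pattern recognition. *IEEE Trans. Information Theory*, 54(1):299–320.

Woo, J. O. (2026). The geometry of correspondence entropy in Poisson displacement channels. arXiv:2612.16082.

Yuille, A. L. and Coughlan, J. M. (2000). Fundamental limits of Bayesian inference: Order parameters and phase transitions for road tracking. *IEEE Trans. PAMI*, 22(2):160–173.
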